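\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Short proofs of the AEP for trees and graphs]
{Short proofs of asymptotic equipartition for critical irreducible
multitype trees and sparse coloured graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of Doku-Amponsah's \emph{asymptotic equipartition
properties} for two models: irreducible, critical \emph{multitype
Galton-Watson trees} with bounded offspring, conditioned to have $n$
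vertices, and \emph{coloured random graphs} on $n$ vertices with
connection probabilities on a scale $n^{-1+o(1)}$. Types and colours come
from a finite alphabet. No large deviation principle is used. For trees we
combine a grafting inequality with Azuma's inequality for one martingale,
and for graphs we use Chebyshev's inequality. A small addition to the
argument removes the bound on the number of offspring.
\end{abstract}

\maketitle

\section{Introduction}

Genealogies and interaction networks are data without a natural linear
order. As for strings, the extent to which such data can be compressed is
described by an \emph{asymptotic equipartition property} (AEP), or
\emph{Shannon-McMillan-Breiman theorem}. It says that the logarithm of the
probability of the observed structure is deterministic to leading order.
See Cover and Thomas \cite{CT} for the classical theory.

Doku-Amponsah \cite[Theorems 2.1--2.3]{DA} established the AEP for
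irreducible, critical multitype Galton-Watson trees with bounded offspring,
and for sparse coloured random graphs. Both proofs go through large
deviation principles (LDPs) for empirical measures. For graphs, three
regimes of edge density are treated separately. For trees, the proof rests
on two results of Dembo, M\"orters and Sheffield: the LDP for the empirical
offspring measure \cite[Theorem 2.2]{DMS}, and the subexponential decay of
the probability of having $n$ vertices \cite[Lemma 3.1]{DMS}. The latter is
derived from a supermultiplicative inequality, an analysis of the periods
of the possible sizes, and an estimate of the survival probability which
requires second moments. A later treatment of trees by local large
deviations \cite{DA17} also relies on this lemma.

A second line of work studies the entropy of random graphs directly. It
includes Choi and Szpankowski \cite{CS} on unlabelled Erd\H os-R\'enyi
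graphs, Han et al.\ \cite{Han} on block models with a fixed partition, and
Aldous and Ross \cite{AR} on sparse graphs with named vertices.

Here we prove all three AEPs of \cite{DA} under their original hypotheses,
without using any result from these papers. There are three ingredients.

\begin{itemize}
\item \textbf{Grafting.} In a finite tree at most one vertex carries a
subtree of a given size, provided this size is at least half of the total.
Together with a first moment computation, this shows that conditioning on
the size costs only a factor $e^{o(n)}$. Neither periods nor asymptotics of
the survival probability are needed.
\item \textbf{One martingale.} After solving a finite linear system, the
information in the tree becomes $n$ times the entropy, plus a martingale,
plus $o(n)$. Azuma's inequality then takes the place of the LDP and of the
analysis of its rate function.
\item \textbf{One variance.} Given the colours, the information in the
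edges of the graph is a sum of independent variables. Chebyshev's
inequality treats all regimes together.
\end{itemize}

The ideas have the following sources. Concatenating pieces of trees to
bound size probabilities from below is the starting point of
\cite[Lemma 3.1]{DMS}. Lemma~\ref{size} below is a shorter route to its
conclusion in the irreducible case. The martingale adapts to trees the
Poisson equation method of Gordin and Lif\v{s}ic \cite{GL} for Markov
chains, which Glynn and Ormoneit \cite{GO} used to obtain exponential
bounds. The cancellation between parents and children on which it relies
also appears in \cite[Section 3.2]{DMS}. Lemma~\ref{extinction} is the
classical extinction theorem, see Harris \cite[Chapter II]{Ha}, and the
argument for graphs is the standard second moment method.

\subsection{The model for hierarchical structures}\label{treemodel}

We largely keep the notation of \cite{DA}. Logarithms are natural, and
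$0\log0=0\log^20=0$. Let $\X$ be a finite set of types and let $\X^*$ be
the set of finite words over $\X$, including the empty word. For
$c\in\X^*$, let $|c|$ be its length and $m(a,c)$ the number of occurrences
of $a$ in $c$.

Fix a probability measure $\mu$ on $\X$ and a probability kernel $\Q$ from
$\X$ to $\X^*$. The \emph{multitype Galton-Watson tree} $X$ is a planar
tree $T$ with root $\rho$ and types $X(v)$, generated as follows.
\begin{itemize}
\item The type $X(\rho)$ has law $\mu$.
\item Each vertex $v$ independently draws a word $C(v)$ from
$\Q\{\cdot\,|\,X(v)\}$. This word lists the types of its children from left
to right.
\end{itemize}
We write $\PP$ for the law of $X$, and $\PP^a$ for the law when the root
has type $a$. The kernel is \emph{bounded} if only finitely many words have
positive probability. The mean matrix, assumed to have finite entries, is
\[
A(a,b)=\sum_{c\in\X^*}\Q\{c\,|\,b\}\,m(a,c).
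\]
Thus $A^j(a,b)$ is the expected number of vertices of type $a$ in
generation $j$ under $\PP^b$. The tree is \emph{irreducible} if for all
$a,b$ there is $j\ge1$ with $A^j(a,b)>0$. It is \emph{critical} if the
largest eigenvalue of $A$ is $1$. When both hold, $\pi$ denotes the unique
probability vector with $A\pi=\pi$.

Let $|T|$ be the number of vertices, and call $n$ \emph{admissible} if
$\PP\{|T|=n\}>0$. For such $n$ put
\[
\PP_n=\PP\{\,\cdot\mid|T|=n\},\qquad P_n(x)=\PP_n\{X=x\}.
\]
These objects are undefined for other $n$. So, as in \cite{DMS}, limits for
trees are taken along the admissible integers, which are assumed to form an
infinite set.

\subsection{The model for networked structures}\label{graphmodel}

Let $\mu$ be a probability measure on a finite set $\X$ of colours, and let
$p_n\colon\X\times\X\to[0,1]$ be symmetric. In the \emph{coloured random
graph} $X$, the vertices $1,\dots,n$ receive independent colours $X(v)$
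with law $\mu$. Given the colours, the pairs $u<v$ are joined
independently, with probabilities $p_n(X(u),X(v))$. In this model $\PP_n$
is the joint law of colours and edges, and again $P_n(x)=\PP_n\{X=x\}$.

\medskip
Section~\ref{results} states the theorems, first for trees and then for
graphs, followed by the extension to unbounded offspring.
Section~\ref{proofs} proves them in the same order.

\section{Statement of main results}\label{results}

\subsection{Asymptotic equipartition properties}

Theorems~\ref{tree}--\ref{balanced} are the theorems with the same numbers
in \cite{DA}. For an irreducible, critical tree define
\[
h(a)=-\sum_{c\in\X^*}\Q\{c\,|\,a\}\log\Q\{c\,|\,a\},
\qquad H=\sum_{a\in\X}\pi(a)h(a).
\]

\begin{theorem}\label{tree}
Let $X$ be an irreducible, critical multitype Galton-Watson tree with
finitely many types and a bounded offspring kernel. For every $\eps>0$,
\begin{equation}\label{aep}
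\PP_n\Big\{\big|-\tfrac1n\log P_n(X)-H\big|\ge\eps\Big\}\longrightarrow0
\end{equation}
exponentially fast as $n\to\infty$ along admissible integers.
\end{theorem}

A typical tree with $n$ vertices therefore takes about $nH/\log2$ bits to
describe.

\medskip\noindent
\textbf{A mutation model.} Take two types. Each vertex has no child or two
children, with probability $\frac12$ each, and each child independently
differs in type from its parent with probability $\alpha\in(0,1)$. This
tree is irreducible and critical, the admissible integers are the odd ones,
and
\[
H=\log2-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).
\]
If mutation goes in one direction only, as in the mitochondrial example of
\cite{DA}, then $A$ is triangular and Theorem~\ref{tree} does not apply.

\medskip
We turn to graphs. For symmetric $C\colon\X\times\X\to[0,\infty)$ write
\[
D=\frac12\sum_{a,b\in\X}\mu(a)C(a,b)\mu(b),
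\qquad H_\mu=-\sum_{a\in\X}\mu(a)\log\mu(a).
\]

\begin{theorem}\label{sparse}
Let $X$ be a coloured random graph with colour law $\mu\colon\X\to(0,1]$.
Assume that $a_n^{-1}p_n(a,b)\to C(a,b)\in[0,\infty)$ for all $a,b\in\X$,
where $a_nn\log n\to\infty$ and $\log a_n/\log n\to-1$. For every $\eps>0$,
\[
\lim_{n\to\infty}\PP_n\Big\{\Big|-\frac{\log P_n(X)}{a_nn^2\log n}-D\Big|
\ge\eps\Big\}=0.
\]
\end{theorem}

\begin{theorem}\label{balanced}
Let $X$ be a coloured random graph with colour law $\mu\colon\X\to(0,1]$.
Assume that $(n\log n)\,p_n(a,b)\to C(a,b)\in[0,\infty)$ for all
$a,b\in\X$. For every $\eps>0$,
\[
\lim_{n\to\infty}\PP_n\Big\{\big|-\tfrac1n\log P_n(X)-D-H_\mu\big|
\ge\eps\Big\}=0.
\]
\end{theorem}

\noindent
\textbf{Interpretation.} Each edge costs about $\log_2n$ bits, and each
colour costs $H_\mu/\log2$ bits on average. The colours are negligible on
the scale of Theorem~\ref{sparse}. On the scale of Theorem~\ref{balanced}
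both costs appear.

\subsection{Unbounded offspring}

Our argument for trees needs no moment condition beyond the finiteness of
$A$, which is part of the definition of criticality.

\begin{theorem}\label{unbounded}
Let $X$ be an irreducible, critical multitype Galton-Watson tree with
finitely many types, whose offspring kernel need not be bounded. Then
$H<\infty$, and for every $\eps>0$ the convergence \eqref{aep} holds
exponentially fast along admissible integers.
\end{theorem}

\section{Proof of main results}\label{proofs}

\subsection{Classical tools}

Besides elementary probability, we use the following textbook facts.
\begin{itemize}
\item \emph{Perron-Frobenius theorem} \cite[Theorem 3.1.1]{DZ}. If $A$ is a
nonnegative irreducible matrix with largest eigenvalue $1$, then
$\ker(I-A)$ and $\ker(I-A^\top)$ are each spanned by one strictly positive
vector.
\item \emph{Recurrence.} If $R$ is an irreducible stochastic matrix on a
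finite set, then $\sum_{j\ge1}R^j(a,a)=\infty$ for every state $a$.
\item \emph{Azuma's inequality} \cite{Az}. If $(S_k)$ is a martingale with
$S_0=0$ and $|S_k-S_{k-1}|\le K$ for all $k$, where $K>0$, then
$\PP\{|S_n|\ge y\}\le2e^{-y^2/(2nK^2)}$ for all $y>0$.
\end{itemize}

\subsection{Two lemmas on the size of the tree}

In this subsection $X$ is an irreducible, critical tree as in
Subsection~\ref{treemodel}, and $\Q$ need not be bounded. Let $T_v$ be the
subtree formed by $v$ and its descendants.

\begin{lemma}[Extinction]\label{extinction}
For every $a\in\X$, the tree is finite $\PP^a$-almost surely.
\end{lemma}

\begin{proof}
Put $s(a)=\PP^a\{|T|=\infty\}$, and let $Z$ be the number of children $v$
of the root for which $T_v$ is infinite. Then
\[
s(b)=\PP^b\{Z\ge1\}\le\EE^bZ=\sum_aA(a,b)s(a).
\]
Since $A\pi=\pi$, the two sides have the same average with respect to
$\pi$. As $\pi>0$, equality holds for every $b$. Hence $s=A^\top s$, and
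$Z\le1$ almost surely under every $\PP^b$.

Suppose $s\ne0$. Then $s$ is strictly positive by the Perron-Frobenius
theorem. Given their types, the children of the root have independent
subtrees, so $Z\le1$ forces $|c|\le1$ whenever $\Q\{c\,|\,b\}>0$. But
\[
\sum_{b,c}\pi(b)\,\Q\{c\,|\,b\}\,|c|=\sum_a(A\pi)(a)=1 .
\]
So every vertex has exactly one child and no integer is admissible, a
contradiction.
\end{proof}

\begin{lemma}[Cost of conditioning]\label{size}
Along admissible integers, $\PP\{|T|=n\}=e^{-o(n)}$.
\end{lemma}

\begin{proof}
Fix $a\in\X$. For $n,k\ge1$ put
\[
q(n)=\PP^a\{|T|=n\},\qquad
w(k)=\EE^a\,\#\big\{v:\ X(v)=a,\ |T\setminus T_v|=k\big\}.
\]
We claim the \emph{grafting inequality}
\begin{equation}\label{graft}
q(n+k)\ge w(k)\,q(n)\qquad\text{for all }n\ge k.
\end{equation}
Identify each vertex with its address, that is, the sequence of birth ranks
leading to it from the root. For a fixed address $v$, the event
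$\{v\in T,\ X(v)=a,\ |T\setminus T_v|=k\}$ does not involve the offspring
of $v$ or of its descendants. Given this event, the subtree at $v$ thus has
law $\PP^a$. Summing over addresses gives
\[
w(k)\,q(n)=\EE^a\,\#\big\{v:\ X(v)=a,\ |T\setminus T_v|=k,\ |T_v|=n\big\}.
\]
The set on the right is empty unless $|T|=n+k$. It has at most one element,
because two different subtrees $T_v$ of size $n$ are disjoint and miss the
root, which would give $|T|>2n\ge n+k$. This proves \eqref{graft}.

By Lemma~\ref{extinction}, $\sum_kw(k)$ is the expected number of vertices
of type $a$ other than the root. The matrix
$R(b,b')=A(b,b')\pi(b')/\pi(b)$ is stochastic and irreducible, so
\[
\sum_{k\ge1}w(k)=\sum_{j\ge1}A^j(a,a)=\sum_{j\ge1}R^j(a,a)=\infty .
\]
Given $\delta>0$, there is therefore a $k$ with $w(k)\ge e^{-\delta k}$. By
\eqref{graft}, the sequence $(e^{\delta n}q(n))_{n\ge k}$ is nondecreasing
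along each residue class modulo $k$. In each class its nonzero terms, if
any, are at least as large as the first of them. There are only $k$
classes, so there is $\gamma>0$ with
\[
q(n)\ge\gamma e^{-\delta n}\qquad\text{whenever }q(n)>0 .
\]

Finally, $\PP\{|T|=n\}=\sum_a\mu(a)\PP^a\{|T|=n\}$, and for admissible $n$
one of these finitely many terms is positive. Hence
$\PP\{|T|=n\}\ge\gamma'e^{-\delta n}$ for some $\gamma'>0$ and all
admissible $n$. As $\delta$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{tree}}\label{treeproof}

The vector $(h(a)-H)_{a\in\X}$ is orthogonal to $\pi$, which spans
$\ker(I-A)$. It therefore lies in the range of $I-A^\top$. So there is
$g\colon\X\to\R$ with
\begin{equation}\label{poisson}
g(a)-\sum_bA(b,a)g(b)=h(a)-H\qquad\text{for all }a\in\X .
\end{equation}
For pairs $(a,c)$ with $\Q\{c\,|\,a\}>0$ define
\begin{equation}\label{xi}
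\xi(a,c)=-\log\Q\{c\,|\,a\}-H-g(a)+\sum_bm(b,c)g(b).
\end{equation}
By \eqref{poisson}, $\xi(a,\cdot)$ has mean zero under $\Q\{\cdot\,|\,a\}$
for every $a$.

List the vertices of the unconditioned tree in breadth-first order
$v_1=\rho,v_2,\dots$, and put
\[
S_k=\sum_{i\le\min(k,|T|)}\xi\big(X(v_i),C(v_i)\big).
\]
Let $\F_k$ be generated by $X(\rho)$ and the words $C(v_i)$ with
$i\le\min(k,|T|)$. Then $\F_k$ determines whether $v_{k+1}$ exists. If it
does, $\F_k$ also determines its type, and $C(v_{k+1})$ has conditional law
$\Q\{\cdot\,|\,X(v_{k+1})\}$. Hence $(S_k)$ is a martingale under $\PP$.

On the event $\{|T|=n\}$ we have
\[
P_n(X)=\frac{\mu(X(\rho))}{\PP\{|T|=n\}}\prod_{v\in T}\Q\{C(v)\,|\,X(v)\}.
\]
Every vertex except the root is a child of exactly one vertex, so the terms
of $S_n$ that involve $g$ add up to $-g(X(\rho))$. Thus, almost surely on
$\{|T|=n\}$,
\begin{equation}\label{identity}
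\begin{aligned}
-\log P_n(X)-nH&=S_n+g(X(\rho))-\log\mu(X(\rho))+\log\PP\{|T|=n\}\\
&=S_n+o(n).
\end{aligned}
\end{equation}
The error term is uniform in $X$, by Lemma~\ref{size} and because $X(\rho)$
lies in the finite support of $\mu$.

So far we have used only that $h$ is finite. As $\Q$ is bounded, $\xi$
takes finitely many values, so $|\xi|\le K$ for some $K>0$. For large
admissible $n$, \eqref{identity}, Azuma's inequality and Lemma~\ref{size}
give
\[
\PP_n\Big\{\big|-\tfrac1n\log P_n(X)-H\big|\ge\eps\Big\}
\le\frac{\PP\{|S_n|\ge\eps n/2\}}{\PP\{|T|=n\}}
\le2\exp\Big(-\frac{\eps^2n}{8K^2}+o(n)\Big).
\]
This proves the theorem.\qed

\subsection{Derivation of Theorems~\ref{sparse} and~\ref{balanced}}

In the setting of Theorem~\ref{balanced}, put $a_n=1/(n\log n)$. Then in
both theorems $p_n/a_n\to C$ and $a_n=n^{-1+o(1)}$. Let
$\lambda_n=a_nn^2\log n$.

For $u<v$, set $Y_{uv}=-\log p_n(X(u),X(v))$ if $u$ and $v$ are joined, and
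$Y_{uv}=-\log(1-p_n(X(u),X(v)))$ otherwise. Then
\[
-\log P_n(X)=U_n+W_n,\qquad
U_n=-\sum_{v=1}^n\log\mu(X(v)),\qquad W_n=\sum_{u<v}Y_{uv}.
\]
By the weak law of large numbers, $U_n/n\to H_\mu$ in probability. We have
$n/\lambda_n\to0$ in Theorem~\ref{sparse} and $\lambda_n=n$ in
Theorem~\ref{balanced}. So both theorems follow once we show that
\begin{equation}\label{edges}
W_n/\lambda_n\longrightarrow D\qquad\text{in probability.}
\end{equation}

Let $\G$ be generated by the colours. Suppose $u,v$ have colours $a,b$, and
write $p=p_n(a,b)=a_nr$. Then $p\to0$ and $r\to C(a,b)$. In particular $r$,
$r\log r$ and $r\log^2r$ stay bounded, also when $C(a,b)=0$. Uniformly over
the finitely many pairs of colours,
\begin{align*}
\EE[Y_{uv}\mid\G]&=-p\log p-(1-p)\log(1-p)\\
&=a_nr\log(1/a_n)+O(a_n)=\big(C(a,b)+o(1)\big)\,a_n\log n,\\[1mm]
\EE[Y_{uv}^2\mid\G]&=p\log^2p+(1-p)\log^2(1-p)\\
&\le2a_n\big(r\log^2a_n+r\log^2r\big)+O(a_n^2)=O(a_n\log^2n).
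\end{align*}
Let $L_n(a)$ be the proportion of vertices with colour $a$, so that
$L_n\to\mu$ in probability. Summing the first estimate over $u<v$ gives
\[
\EE\Big[\frac{W_n}{\lambda_n}\,\Big|\,\G\Big]
=\frac12\sum_{a,b}L_n(a)C(a,b)L_n(b)+o(1)\longrightarrow D
\qquad\text{in probability.}
\]
Given $\G$ the variables $Y_{uv}$ are independent. The second estimate
therefore gives, uniformly in the colours,
\[
\operatorname{Var}\Big(\frac{W_n}{\lambda_n}\,\Big|\,\G\Big)
=O\Big(\frac{n^2a_n\log^2n}{\lambda_n^2}\Big)
=O\Big(\frac1{a_nn^2}\Big)\longrightarrow0 .
\]
Chebyshev's inequality, applied conditionally on $\G$, now yields
\eqref{edges}.\qed

\subsection{Proof of Theorem~\ref{unbounded}}

Let $\kappa=\log(2|\X|)$, so that $G(c)=\frac12e^{-\kappa|c|}$ is a
probability measure on $\X^*$. Summing the inequality
$-x\log x\le-x\log y+y-x$ with $x=\Q\{c\,|\,a\}$ and $y=G(c)$ gives
\[
h(a)\le\log2+\kappa\sum_bA(b,a)<\infty .
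\]
So $H<\infty$, and Subsection~\ref{treeproof} remains valid up to and
including \eqref{identity}, for every solution $g$ of \eqref{poisson}. Only
Azuma's inequality has to be replaced.

We may add to $g$ any multiple of the strictly positive vector in
$\ker(I-A^\top)$. This lets us use a different solution for each tail.
Below, sums over $c$ run over the support of $\Q\{\cdot\,|\,a\}$.
\begin{itemize}
\item For the upper tail, choose $g\le-\kappa$ and put $\sigma=1$. By
\eqref{xi}, $\sum_c\Q\{c\,|\,a\}e^{\xi(a,c)}\le2e^{-H-g(a)}$.
\item For the lower tail, choose $g\ge0$ and put $\sigma=-1$. By
\eqref{xi}, $-\xi(a,c)\le H+g(a)$.
\end{itemize}
In either case $\zeta=\sigma\xi(a,\cdot)$ has mean zero under
$\Q\{\cdot\,|\,a\}$, and $e^\zeta$ is integrable. For $0<t\le1$ we have
$\zeta\le(e^{t\zeta}-1)/t\le e^\zeta-1$. By dominated convergence,
\[
\sum_c\Q\{c\,|\,a\}\,e^{t\sigma\xi(a,c)}=1+o(t)\qquad\text{as }t\downarrow0 .
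\]
Fix $t>0$ for which this is at most $e^{t\eps/4}$ for every $a$.
Conditioning successively on $\F_{n-1},\dots,\F_0$ gives
$\EE\,e^{t\sigma S_n}\le e^{nt\eps/4}$. For large admissible $n$,
\eqref{identity}, Markov's inequality and Lemma~\ref{size} give
\[
\PP_n\Big\{\sigma\big(-\tfrac1n\log P_n(X)-H\big)\ge\eps\Big\}
\le\frac{\PP\{\sigma S_n\ge\eps n/2\}}{\PP\{|T|=n\}}
\le e^{-nt\eps/4+o(n)} .
\]
Adding the bounds for $\sigma=1$ and $\sigma=-1$ completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{AR}
D.~J. Aldous and N.~Ross.
Entropy of some models of sparse random graphs with vertex-names.
\emph{Probab. Engrg. Inform. Sci.} 28 (2014), 145--168.

\bibitem{Az}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Math. J.} 19 (1967), 357--367.

\bibitem{CS}
Y.~Choi and W.~Szpankowski.
Compression of graphical structures: fundamental limits, algorithms, and
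experiments.
\emph{IEEE Trans. Inform. Theory} 58 (2012), 620--638.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory.} Wiley, New York, 1991.

\bibitem{DMS}
A.~Dembo, P.~M\"orters and S.~Sheffield.
Large deviations of Markov chains indexed by random trees.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005), 971--996.
Numbering as in arXiv:math/0306045.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications.} Second edition,
Springer, New York, 1998.

\bibitem{DA}
K.~Doku-Amponsah.
Asymptotic equipartition properties for simple hierarchical and networked
structures.
\emph{ESAIM Probab. Stat.} 16 (2012), 114--138.
Numbering as in arXiv:1006.2523.

\bibitem{DA17}
K.~Doku-Amponsah.
Local large deviations: McMillian theorem for multitype Galton-Watson
processes. arXiv:1705.09967 (2017).

\bibitem{GO}
P.~W. Glynn and D.~Ormoneit.
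Hoeffding's inequality for uniformly ergodic Markov chains.
\emph{Statist. Probab. Lett.} 56 (2002), 143--146.

\bibitem{GL}
M.~I. Gordin and B.~A. Lif\v{s}ic.
The central limit theorem for stationary Markov processes.
\emph{Soviet Math. Dokl.} 19 (1978), 392--394.

\bibitem{Han}
J.~Han, T.~Guo, Q.~Zhou, W.~Han, B.~Bai and G.~Zhang.
Structural entropy of the stochastic block models.
arXiv:2111.12871 (2021).

\bibitem{Ha}
T.~E. Harris.
\emph{The Theory of Branching Processes.} Springer, Berlin, 1963.

\end{thebibliography}

\end{document}
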